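# A Dichotomy for the Causal-Effect Score and for Query Evaluation on Block-Independent Databases

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal-effect score measures how much a tuple contributes to a query answer over a probabilistic database. We classify its complexity on block-independent-disjoint (BID) databases, where tuples with the same key exclude each other. The result covers every Boolean union of conjunctive queries, with self-joins, constants and arbitrary primary keys, when rational probabilities are part of the input. Computing the score exactly is either in polynomial time or #P-hard in data complexity, and it is decidable which case holds. We derive this from a dichotomy of the same generality for the probability of the query. To our knowledge, the latter was known on BID databases only for conjunctive queries without self-joins.

## 1. Introduction

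An attribution score explains a query answer by assigning a number to each tuple. The *causal-effect score* (CES) of Salimi et al. (2016) compares the probability of the answer under two interventions, one inserting the tuple and one deleting it. Azúa and Bertossi (2025) extend it to arbitrary probabilistic databases, so that correlations between tuples can be taken into account. Their first motivating case is that of *block-independent-disjoint* (BID) databases, the standard model for uncertain attribute values. Their complexity classification, however, assumes independent tuples and a conjunctive query without self-joins.

Removing these assumptions requires solving a more basic problem. Query evaluation has been classified for unions of conjunctive queries on tuple-independent databases (Dalvi and Suciu, 2012), and for self-join-free conjunctive queries on BID databases (Dalvi and Suciu, 2007; Dalvi et al., 2011). We know of no classification that allows both blocks and self-joins.

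In this work we give one. For every Boolean union of conjunctive queries $Q$, on BID databases with arbitrary rational probabilities, we prove:

(a) Computing the probability of $Q$ is in polynomial time or #P-hard, according to a decidable criterion (Theorem 1).

(b) Computing the CES of a tuple is in polynomial time or #P-hard, according to a decidable criterion (Theorem 2). The criterion is stricter than in (a), because an intervention can violate a key.

The proofs do not use the earlier dichotomies. All hard queries are handled by one reduction from counting perfect matchings.

The tractable side has a difficulty that does not arise for independent tuples. Conditioning on a block reveals new values, these are keys of further blocks, and the process need not stop. We prove that a number of rounds depending only on the query is enough, by showing that dependence between blocks spreads according to the rules of a reversible pebble game.

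Section 2 gives background and related work. Section 3 develops the criterion. Sections 4 and 5 contain the two dichotomies, and Section 6 discusses what remains open. Proofs are in the Appendix.

## 2. Background

**Relational Databases.** Fix an infinite set $\mathbb A$ of elements and a finite schema. Each relation has a set of *key positions*, possibly empty, which we underline. An *instance* is a finite set of tuples. A *block* $b$ is a relation name together with values for its key positions, and $\mathrm{key}(b)$ is the set of these values. Every tuple belongs to one block. A *world* is an instance with at most one tuple in each block.

Throughout, $Q$ is a union of Boolean conjunctive queries (UBCQ), without negation or inequalities. Its value $Q[I]\in\{0,1\}$ is defined on all instances. We write $C_Q$ for its set of constants and put $f:=1-Q$. We let $\ell\ge2$ bound the number of atoms in a disjunct, and $r\ge1$ the number of key positions of a relation. Complexity means data complexity, and hardness is under polynomial-time Turing reductions.

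**Probabilistic Databases.** A *BID database* $D$ is an instance with rational probabilities $p(t)\ge0$ whose sum in each block is at most $1$ (Suciu et al., 2011). Each block independently selects its tuple $t$ with probability $p(t)$, and no tuple with the remaining probability. This gives a random world $W$.

For a function $h$ on worlds we write $h(D):=\mathbb E\,h(W)$. The probability of the query is $P(Q,D):=\mathbb E\,Q[W]$. If all positions are key positions, $D$ is a *tuple-independent database* (TID).

**The Causal-Effect Score.** For $\tau\in D$, the definition of Azúa and Bertossi (2025) amounts to
$$\mathit{CE}(D,Q,\tau):=\mathbb E\,Q[W\cup\{\tau\}]-\mathbb E\,Q[W\setminus\{\tau\}].\tag{1}$$
An intervention leaves the other tuples untouched, so $W\cup\{\tau\}$ need not be a world.

**Related Work.** With independent probabilities $\frac12$, the CES is the Banzhaf index (Livshits et al., 2021). Kenig and Suciu (2021) show that the TID dichotomy persists with probabilities $\frac12$ and $1$. Maslowski and Wijsen (2013, 2014) classify the related problem of counting repairs, for conjunctive queries that are self-join-free or have single-attribute keys.

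Several of our ingredients have earlier sources:

- States and roots are semantic versions of the Möbius terms and separator variables of Dalvi and Suciu (2012).
- Conditioning on a block with a constant key is the disjoint projection of Dalvi and Suciu (2007).
- The correspondence between connectivity of a lineage and factorization of its polynomial is used by Kenig and Suciu (2021).
- The transposition argument in Appendix B is the usual one for least supports (Gabbay and Pitts, 2002), and interpolation in counting reductions goes back to Valiant (1979).
- The pebble game is due to Bennett (1989). Lemma 4 adapts the bound of Li and Vitányi (1996).

## 3. The States of a Query

From now on, $K$ denotes a finite subset of $\mathbb A$ that contains $C_Q$. Elements not in $K$ are *outer*.

A block $b$, and each of its tuples, is *$K$-anchored* if $\mathrm{key}(b)\subseteq K$, and *$K$-free* otherwise. An instance is $K$-free if all its tuples are. There are only finitely many $K$-anchored blocks.

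### 3.1. Filters and Traces

Join two tuples when they share an outer element. This defines *$K$-connected* instances and *$K$-components*. Two instances are *$K$-disjoint* if they share no outer element.

A *$K$-map* is a map $\mathbb A\to\mathbb A$ that fixes $K$ pointwise and sends outer elements to outer elements. A bijective one is a *$K$-renaming*. We say that $I$ *occurs* in $J$ if some $K$-map sends $I$ into $J$. We write $I\sqcup J$ for the union after renaming $I$ to be $K$-disjoint from $J$. If $I$ is a $K$-free world and $J$ is a world, then $I\sqcup J$ is a world.

**Definition 1.** (a) A *$K$-pattern* is a nonempty $K$-connected world with at most $\ell$ tuples.

(b) A set $\mathcal S$ of $K$-patterns defines a *$K$-filter* $\beta_{\mathcal S}$. Its value on an instance is $1$ if no member of $\mathcal S$ occurs in it, and $0$ otherwise.

(c) A *violation* of a filter is an inclusion-minimal world on which it is $0$.

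(d) The *trace* of a filter is its restriction to $K$-free worlds. The violations of the trace are the $K$-free violations of the filter. ∎

There are finitely many $K$-patterns up to renaming, and hence finitely many $K$-filters. Products of filters are filters, and violations are patterns. Since patterns are connected,
$$\beta(I\sqcup J)=\beta(I)\,\beta(J).\tag{2}$$
For a linear combination $h$ of $K$-filters and a trace $\gamma$, let $h_\gamma$ be the sum of the terms whose filter has trace $\gamma$.

**Lemma 1.** (a) On worlds, $f$ is an integer combination of $K$-filters.

(b) For each trace $\gamma$ there are $K$-free worlds $V_i$ and rationals $a_i$ such that
$$h_\gamma(W)=\sum_i a_i\,h(V_i\sqcup W)$$
for every combination $h$ of $K$-filters and every world $W$. ∎

By (b), the function $f_\gamma$ on worlds does not depend on the expansion chosen in (a).

### 3.2. Rooted States

**Definition 2.** A trace $\gamma$ is a *$K$-state* of $Q$ if $f_\gamma(V)\neq0$ for some world $V$. ∎

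Every state can be evaluated by means of $Q$. With $V$ as in the definition, (2) and Lemma 1 give, for all $K$-free worlds $W$,
$$\gamma(W)=\frac{f_\gamma(V\sqcup W)}{f_\gamma(V)}=\frac1{f_\gamma(V)}\sum_i a_i\,f(V_i\sqcup V\sqcup W).\tag{3}$$

**Definition 3.** Let $\gamma$ be a trace. Join two $K$-free blocks if some violation of $\gamma$ has a tuple in each. The components of this graph are the *classes* of $\gamma$. A *root* of a class is an outer element that lies in the key of all its blocks. The trace is *rooted* if every class has a root. ∎

**Example 1.** Let $Q$ be $\exists x\exists y\,(R(\underline x,y)\wedge R(\underline y,x))$, and let $K=\emptyset$. Then $f$ is itself a filter, and its trace is a state. The violations $\{R(a,b),R(b,a)\}$ put all blocks in one class, which has no root.

For $\exists x\exists y\,(R(\underline x,y)\wedge S(\underline x,y))$, in contrast, the two blocks with key $a$ form a class with root $a$. ∎

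The algorithm only meets sets $K$ of bounded size. Suppose the schema has $s$ relations, of arity at most $a\geq1$. Put
$$L:=\ell\,2^r,\qquad \varphi(k):=k+as(k+1)^r,\qquad N(Q):=\varphi^{\,r(L+1)}(|C_Q|),$$
where the exponent of $\varphi$ denotes iteration.

**Definition 4.** $Q$ is *BID-safe* if all its $K$-states with $|K|\le N(Q)$ are rooted. ∎

## 4. Computational Complexity of Query Evaluation

**Theorem 1.** Let $Q$ be a UBCQ.

(a) If $Q$ is BID-safe, then $P(Q,D)$ is computable in polynomial time on BID databases $D$.

(b) Otherwise, computing $P(Q,D)$ on BID databases is #P-hard.

(c) Given the schema and $Q$, it is decidable whether $Q$ is BID-safe. ∎

For instance, the first query of Example 1 is hard, although it is easy on TIDs. On TID schemas, Theorem 1 gives another proof of a decidable dichotomy. Its criterion then agrees with that of Dalvi and Suciu (2012), unless $\mathrm{FP}=\#\mathrm P$.

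### 4.1. States That Are Not Rooted

**Proposition 1.** If, for some $K$, a $K$-state of $Q$ is not rooted, then computing $P(Q,D)$ on BID databases is #P-hard. ∎

A class without a root contains long chains of violations. We place one such chain on each edge of a graph, and single out a tuple whose absence breaks the chain. Interpolation gives access to negative weights, which we choose so that a vertex contributes zero when all its chains are broken. The terms of lowest order then correspond to perfect matchings.

### 4.2. Rooted States

A rooted state factorizes over its classes. Within a class, the root can be added to $K$, which reduces the number of outer elements in every key. This applies only to $K$-free databases, so the anchored blocks must first be removed by conditioning.

**Example 2.** With $c$ a constant, let $Q$ be
$$\exists x\exists y\,\big(R(\underline c,x)\wedge H(\underline x,\underline y)\wedge U(\underline y)\big)\ \vee\ \exists x\exists v\,\big(G(\underline x,v)\wedge H(\underline x,\underline v)\big).$$
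For $K=\{c\}$, only the second disjunct matters on $K$-free worlds, and a block $H(b,d)$ with $b\ne c$ has root $b$.

Now condition on $R(c,b)$ and add $b$ to $K$. The first disjunct ties $H(b,d)$ to $U(d)$, so the root becomes $d$. The block of $G$ with key $b$ has become anchored, and we must condition on it too. Its value $e$ anchors the block of $G$ with key $e$, and so on.

Here we may stop after the second step. What remains splits into independent groups: $\{H(b,d),U(d)\}$ for each $d$, and the $G$- and $H$-blocks with first element $x$, for each $x\ne b$. ∎

The next lemma describes one round of conditioning. The one after it shows that $L$ rounds always suffice.

**Lemma 2 (Refinement).** Let $\beta$ be a $K$-filter and $\omega$ a world of $K$-anchored tuples. Let $K'\supseteq K$ be finite and contain all elements of $\omega$. On $K$-free worlds $W$, the function $\beta(\omega\cup W)$ is an integer combination of $K'$-filters $\beta'$ with the following property: every violation of $\beta'$ is $K$-free and is contained in a violation of $\beta$. ∎

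**Lemma 3 (Separation).** Let $K_0\subseteq\dots\subseteq K_L$, and let $\beta_i$ be a $K_i$-filter with rooted trace $\gamma_i$. Suppose that, for $i<L$, every violation of $\beta_{i+1}$ is $K_i$-free and is contained in a violation of $\beta_i$.

Call a $K_L$-free block *far* if its key is disjoint from $K_L\setminus K_0$. Let $\mathcal C$ be the union of the $\gamma_L$-classes of far blocks. Then every violation of $\beta_L$ with a tuple in $\mathcal C$ is $K_L$-free, and hence lies within one class. ∎

Thus the classes in $\mathcal C$ split off as independent factors. Every other remaining block has a key element in $K_L\setminus K_0$, so it already has fewer outer key elements than before. This gives a recursion of depth at most $r$.

**Proposition 2.** If $Q$ is BID-safe, then $f(D)$ is computable in polynomial time on BID databases. ∎

Propositions 1 and 2 give parts (b) and (a) of Theorem 1.

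## 5. Computational Complexity of the CES

For a tuple $\tau$, let $Q^\tau$ be the UBCQ with $Q^\tau[I]=Q[I\cup\{\tau\}]$. Its disjuncts arise from those of $Q$ by unifying any subset of the atoms with $\tau$ and deleting these atoms. Up to renaming elements outside $C_Q$, there are finitely many queries $Q^\tau$.

**Theorem 2.** Let $Q$ be a UBCQ. If $Q$ and all queries $Q^\tau$ are BID-safe, then $\mathit{CE}(D,Q,\tau)$ is computable in polynomial time from a BID database $D$ and a tuple $\tau\in D$. Otherwise, computing it is #P-hard. It is decidable which case holds. ∎

**Example 3.** The score can be harder than the query. Let $Q_0$ be
$$\exists u\exists v\,(A(\underline u)\wedge B(\underline u,\underline v)\wedge C(\underline v)),$$
whose probability is #P-hard to compute (Dalvi and Suciu, 2007). Let $Q$ be
$$Q_0\wedge\exists x\,(R(\underline x,0)\wedge R(\underline x,1)).$$
Then $P(Q,D)=0$ on every BID database. But if $R$ consists of $\tau=R(a,0)$ and $R(a,1)$, each with probability $\frac12$, then $\mathit{CE}(D,Q,\tau)=\frac12P(Q_0,D)$. ∎

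**Remark 1.** Neither hardness result needs tuples of probability $1$. Both $P$ and $\mathit{CE}$ are polynomials of degree at most $|D|$ in the probabilities. By interpolation along a line segment, they can be recovered from inputs whose probabilities are all positive and whose block sums are all below $1$. ∎

## 6. Discussion and Conclusions

Theorems 1 and 2 settle the data complexity of exact query evaluation and of the single-tuple CES, for UBCQs on BID databases. They leave some neighbouring questions unanswered.

*Counting Repairs:* Our reduction varies the probabilities and lets blocks select no tuple. It does not classify the case in which every block selects exactly one tuple uniformly.

*Practical Plans:* The bound $N(Q)$, and with it the degree of the polynomial, is very large. In Example 2 much less conditioning is needed, and a syntactic procedure for finding such plans would be useful.

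*Set Interventions:* The CES is also defined for sets of tuples. Inserting a set of unbounded size can violate unboundedly many keys, and Theorem 2 does not cover this.

# Appendix: Proofs

## A. Proofs of Lemma 1 and Theorem 1(c)

**Proof of Lemma 1.** (a) We have $Q[W]=1$ if and only if there is a world $M$ with at most $\ell$ tuples such that $Q[M]=1$ and all $K$-components of $M$ occur in $W$. For one direction, take the image of a match. For the other, the $K$-maps on the components combine into one map, which fixes $C_Q$. Hence
$$f=\prod_M\Big(1-\prod_{N}(1-\beta_{\{N\}})\Big),$$
where $M$ ranges over finitely many representatives and $N$ over the components of $M$. Expanding the product proves (a).

(b) For a $K$-free world $U$, put $(T_Uh)(W):=h(U\sqcup W)$. By (2), a filter with trace $\delta$ is an eigenvector of $T_U$ with eigenvalue $\delta(U)$. For each trace $\delta\neq\gamma$, choose $U_\delta$ with $\delta(U_\delta)\ne\gamma(U_\delta)$. The operator
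$$\prod_{\delta\ne\gamma}\frac{T_{U_\delta}-\delta(U_\delta)}{\gamma(U_\delta)-\delta(U_\delta)}$$
maps $h$ to $h_\gamma$. Expand it using $T_UT_{U'}=T_{U\sqcup U'}$. ∎

**Proof of Theorem 1(c).** Up to renaming, there are finitely many sets $K$ to inspect. For each, the expansion of Lemma 1(a) is effective. Two traces are equal exactly when they agree on the $K$-free patterns.

Every world has a subset of computably bounded size in which the same patterns occur. So we can test whether $f_\gamma$ vanishes on all worlds, and list the states.

Let $\rho(b)$ be the set of roots of the class of $b$. This is the greatest assignment with $\rho(b)\subseteq\mathrm{key}(b)\setminus K$ that agrees on blocks meeting a common violation. It commutes with $K$-renamings. We can therefore compute it by repeated intersection, on finitely many representatives of blocks and violations. ∎

## B. Proof of Proposition 1

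Fix a $K$-state $\gamma$ that is not rooted. We reduce from counting perfect matchings in 3-regular bipartite graphs, which is #P-hard (Dagum and Luby, 1992).

**Step 1: A polynomial.** Call a $K$-free world $W$ a *face* if $\gamma(W)=1$. Subsets of faces are faces. A *link* is a minimal $K$-free instance that is not a face. It is a violation of $\gamma$ or a pair of tuples from one block. So links are $K$-connected, have at most $\ell$ tuples, and are preserved by $K$-renamings.

For a $K$-free instance $I$, put
$$F_I(z):=\sum_{W\subseteq I,\ W\text{ a face}}z^W,\qquad z^W:=\prod_{t\in W}z_t.$$
If $I$ is partitioned so that no link inside $I$ meets two parts, then $F_I$ is the product of the polynomials of the parts.

Conversely, suppose $I$ has at least two tuples and is connected by its links. Then each tuple is a face, so $F_I$ involves every variable. Moreover, $F_I$ is irreducible. Two nonconstant factors would use disjoint sets of variables, since $F_I$ is multi-affine. A subset of $I$ would then be a face exactly when both of its parts are, and no link could meet both parts.

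An oracle for $P(Q,\cdot)$ evaluates $F_I$ at every rational point. For $z\ge0$, let $Z_b:=1+\sum_{t\in b\cap I}z_t$, and give a tuple $t$ of block $b$ the probability $z_t/Z_b$. Then $\mathbb E\,\gamma(W)=F_I(z)/\prod_bZ_b$, and (3) computes this with a constant number of oracle calls. For arbitrary $z$, interpolate the polynomial $\lambda\mapsto F_I(z+\lambda\mathbf 1)$ from large values of $\lambda$.

**Step 2: A long chain.** Take a class without a root. For each outer $x$, it contains a block $b_x$ whose key omits $x$. If $u$ is outer and not in $\mathrm{key}(b_x)$, the transposition $(x\,u)$ fixes $b_x$ and so preserves the class. Since $(x\,y)=(x\,u)(y\,u)(x\,u)$ for a fresh $u$, every transposition of outer elements preserves the class. The class therefore contains blocks $b,b'$ whose keys share no outer element.

Connect $b$ to $b'$ by a chain of violations, each with at least two tuples, in which consecutive violations meet a common block. Let $J$ be their union. Measure distance in the graph on the outer elements of $J$, two being adjacent if they occur in a common tuple.

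Copy the chain by a renaming that fixes $K\cup\mathrm{key}(b')$ and makes all its other elements fresh. The chain followed by its reversed copy connects $b$ to a copy of $b$. The distance between the end keys has at least doubled, because every path between them passes through $\mathrm{key}(b')$. Repeat until this distance exceeds $5\ell+2$.

Choose tuples $t,t'$ of the first and last violation that lie in the end blocks. Let $X,Y$ be their sets of outer elements. Then $X$ and $Y$ are at distance more than $5\ell$.

Where consecutive violations use different tuples of their common block, these two tuples form a link. Inserting such pairs gives a sequence of links inside $J$, from $t$ to $t'$, in which consecutive links intersect.

**Step 3: A tuple that cuts the chain.** Let $J^\circ$ consist of the tuples of $J$ with an outer element not in $X\cup Y$. A *left link* is a link with tuples both inside and outside $J^\circ$, where those outside contain no element of $J$ except elements of $K\cup X$. They need not belong to $J$. *Right links* are defined with $Y$ in place of $X$.

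For $B\subseteq J^\circ$, a *crossing in $B$* is a sequence of links $N_1,\dots,N_k$ such that:

- $N_1$ is a left link, $N_k$ is a right link, and the others lie in $J^\circ$;
- $N_i\cap J^\circ\subseteq B$ for all $i$;
- consecutive links share a tuple of $B$.

There is a crossing in $J^\circ$. In the sequence of Step 2, start at the last link containing a tuple with all elements in $K\cup X$. Stop at the next link containing a tuple with all elements in $K\cup Y$. Every crossing has $k\ge6$, because each link spans distance at most $\ell$.

Choose an inclusion-minimal $B$ that has a crossing, and a shortest crossing in it. Then:

(i) The sets $N_i\cap J^\circ$ cover $B$, and nonconsecutive ones are disjoint.

(ii) If a left link $N$ has $N\cap J^\circ\subseteq B$, then $N\cap J^\circ\subseteq N_1\cup N_2$. The same holds for right links and $N_{k-1}\cup N_k$.

A failure of either statement would give a smaller $B$ or a shorter crossing.

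If $N_3$ or $N_4$ has a tuple that lies in no other $N_i$, let $m$ be such a tuple. Otherwise choose $m\in N_3\cap N_4$. In both cases $m\notin N_i$ for $i\ne3,4$.

Put $P_X:=N_1\setminus J^\circ$ and $P_Y:=N_k\setminus J^\circ$. Let $B_X$ consist of the tuples of $B\setminus\{m\}$ connected to $P_X$ by links inside $P_X\cup(B\setminus\{m\})$. Define $B_Y$ likewise, and let $B_0$ be the rest of $B\setminus\{m\}$.

By minimality of $B$, the sets $B_X$ and $B_Y$ are disjoint. No link inside $B\setminus\{m\}$ meets two of $B_X,B_0,B_Y$. The tuples of $B$ in $N_1\cup N_2$ lie in $B_X$, and those in $N_5\cup\dots\cup N_k$ lie in $B_Y$.

*Claim.* There are faces $x\subseteq B_X$, $y\subseteq B_Y$ and $w\subseteq B_0$ with
$$c(x,y)+c(\emptyset,\emptyset)\ne c(x,\emptyset)+c(\emptyset,y),\tag{4}$$
where $c(x',y')$ is $1$ if $x'\cup y'\cup w\cup\{m\}$ is a face, and $0$ otherwise.

Suppose first that a link $N\subseteq B$ contains $m$ and meets both $B_X$ and $B_Y$. This is so whenever $m$ lies in only one $N_i$. Let $x,y,w$ be the intersections of $N$ with $B_X,B_Y,B_0$. Since $N$ is a minimal non-face, (4) reads $0+1\ne1+1$.

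Otherwise neither $N_3$ nor $N_4$ has a tuple of its own. By (i),
$$x:=N_3\setminus N_4\subseteq N_2\subseteq B_X,\qquad y:=N_4\setminus N_3\subseteq N_5\subseteq B_Y,$$
and both are nonempty faces. Neither link meets both sides, so $w:=(N_3\cap N_4)\setminus\{m\}$ lies in $B_0$. Now (4) reads $0+1\ne0+0$. This proves the claim.

**Step 4: The instance of a graph.** Let $G$ be 3-regular and bipartite, with $n$ vertices on each side. Give each left vertex $u$ a fresh copy $X_u$ of $X$, and a copy $P_u$ of $P_X$ attached to it. Treat right vertices likewise, with $Y$ and $P_Y$.

Give each edge $e=uv$ a copy $B^e$ of $B$, attached to $X_u$ and $Y_v$, with distinguished tuple $m_e$. All copies share $K$, and their other elements are fresh. Let $I$ be the union of all copies, and define the *vertex instances*
$$I_u:=P_u\cup\bigcup_{e\ni u}B_X^e,\qquad I_v:=P_v\cup\bigcup_{e\ni v}B_Y^e.$$

Every link $N\subseteq I$ lies in one $B^e$ or in one vertex instance. To see this, suppose $N$ meets two of the copies. Being $K$-connected, it contains an element of some attachment set, say $X_u$. It meets no other attachment set, since these are at distance more than $5\ell$. So $N\subseteq P_u\cup\bigcup_{e\ni u}B^e$. Relative to each $B^e$ that it meets, $N$ is a copy of a left link. By (ii), $N\cap B^e\subseteq B_X^e$, and so $N\subseteq I_u$.

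Number the three edges at each vertex. This identifies all left vertex instances with one another, and likewise all right ones. Use the same variables for corresponding tuples, and also for corresponding tuples of the sets $B_0^e$.

Write $A_X$, $A_Y$ and $A_0$ for the polynomials of $I_u$, $I_v$ and $B_0^e$. The vertex instances are connected by links, so $A_X$ and $A_Y$ are irreducible. For $e=uv$, put
$$C_e:=\sum\{\,z^W: W\subseteq I_u\cup B_0^e\cup I_v,\ W\cup\{m_e\}\text{ is a face}\,\}.$$
This polynomial depends only on the numbers of $e$ at $u$ and $v$, so there are at most nine of them.

**Step 5: The weights.** We show that there is a rational point at which
$$A_X=A_Y=0,\qquad A_0\ne0,\qquad C_e\neq0\text{ for all nine types of edge}.\tag{5}$$

Solve $A_X=0$ for one of its variables, and let $\sigma_X$ denote substitution of the resulting rational function. Regard $\sigma_X$ as a linear map on the multi-affine polynomials in the variables of $A_X$. An element of its kernel is divisible by the irreducible polynomial $A_X$. Since $A_X$ involves every variable, the quotient is constant. Thus $\ker\sigma_X=\mathbb QA_X$. Define $\sigma_Y$ in the same way.

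Suppose that $\sigma_X\sigma_YC_e=0$. Take $x,y,w$ from the claim. Let $C^w$ be the coefficient of $z^w$ in $C_e$, viewed as a polynomial in the variables of $B_0$. Then $\sigma_X\sigma_YC^w=0$.

The two substitutions concern disjoint sets of variables. The formula for the kernel of a tensor product of linear maps therefore gives
$$C^w=A_XH_Y+H_XA_Y,$$
with $H_X$ a polynomial in the left variables and $H_Y$ one in the right variables.

Every face has coefficient $1$ in the polynomial of its side. So, for faces $x'\subseteq B_X^e$ and $y'\subseteq B_Y^e$, the coefficient $c(x',y')$ of $z^{x'}z^{y'}$ in $C^w$ is a function of $x'$ plus a function of $y'$. This contradicts (4).

Hence the nine rational functions $\sigma_X\sigma_YC_e$ are nonzero. So is $A_0$, whose constant term is $1$. A rational choice of the remaining variables that avoids all zeros and denominators gives (5). This point does not depend on $G$.

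**Step 6: Counting.** Use the point (5), and give $m_e$ the weight $\eta/C_e$. Group the faces of $I$ by the set $S$ of edges $e$ for which they contain $m_e$.

If $S$ leaves a vertex uncovered, Step 4 shows that the group's contribution has a factor $A_X$ or $A_Y$, so it is zero. A set of $n$ edges that covers every vertex is a perfect matching. Its contribution is
$$A_0^{2n}\prod_{e\in S}\frac{\eta}{C_e}\,C_e=A_0^{2n}\eta^n.$$
So the coefficient of $\eta^n$ in $F_I$ is $A_0^{2n}$ times the number of perfect matchings of $G$. Step 1 and interpolation in $\eta$ compute this coefficient in polynomial time. ∎

## C. Proofs of Section 4.2

**Proof of Lemma 2.** Call a violation $M$ of $\beta$ *admissible* if its $K$-anchored tuples belong to $\omega$. Its *parts* are the $K'$-components of $M\setminus\omega$. They are $K$-free $K'$-patterns. In this proof, occurrence refers to $K'$-maps, each of which is also a $K$-map.

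Define a Boolean function $g$ on all instances by letting $g(J)=0$ exactly when all parts of some admissible violation occur in $J$. For a $K$-free world $W$ we have $g(W)=\beta(\omega\cup W)$. Indeed, a violation inside $\omega\cup W$ is admissible. Conversely, maps sending the parts of $M$ into $W$ combine into a $K$-map sending $M$ into $\omega\cup W$.

By distributivity, $g$ is the maximum of finitely many filters $\beta_{\mathcal S}$, each $\mathcal S$ being a set of parts. The empty maximum is $0$. Keep only the pointwise maximal filters. Inclusion–exclusion writes $g$ as an integer combination of products of these.

A violation of a product is a violation of one of its factors. It therefore suffices to show that every violation $N$ of a maximal $\beta_{\mathcal S}$ is a part.

Let $V$ be a $K'$-disjoint union of copies of all proper subsets of $N$, and of all parts $P$ with $\beta_{\mathcal S}(P)=1$, one for each renaming type. Take $V$ to be $K'$-disjoint from $N$. It need not be a world. By (2), $\beta_{\mathcal S}(V)=1$, so $g(V)=1$.

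We also have $g(V\cup N)=0$. Otherwise $\beta_{\mathcal S'}(V\cup N)=1$ for one of the filters. Each $P\in\mathcal S'$ then has $\beta_{\mathcal S}(P)=0$, since it does not occur in $V$. So $\beta_{\mathcal S'}\ge\beta_{\mathcal S}$, with strict inequality at $N$. This contradicts maximality.

Hence each part of some admissible $M$ occurs in $V$ or in $N$. Rename $M$ to be $K'$-disjoint from $N$. Let $\theta$ be a $K'$-map that fixes the parts occurring in $V$ and sends the other parts into $N$.

The image $\theta(M)$ is a world. If two of its tuples share a $K'$-anchored block, their preimages share that block and so are equal. If they share a $K'$-free block, they both lie in $N$ or both lie in the fixed parts, and again they are equal.

Since $\beta(\theta(M))=0$, the image contains a violation $M'$ of $\beta$. It is admissible, because $\theta$ fixes $\omega$ and sends $K$-free tuples to $K$-free tuples. Each part of $M'$ lies in $N$ or in a fixed part of $M$. If none were equal to $N$, all would occur in $V$, contrary to $g(V)=1$. So $N$ is a part of $M'$. ∎

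Lemma 3 rests on the following bound for the pebble game.

**Lemma 4.** Let $P_0=\emptyset,P_1,\dots,P_n$ be sets of at most $k$ positive integers. Suppose that whenever $g>\ell$ lies in exactly one of $P_{j-1}$ and $P_j$, their intersection meets $[g-\ell,g-1]$. Then no $P_j$ has an element greater than $\ell(2^k-1)$.

**Proof.** We use induction on $k$, the case $k=0$ being trivial. Put $R:=\ell(2^{k-1}-1)$ and $q:=R+\ell$. After truncating the sequence, suppose that $P_n$ has an element greater than $q+R=\ell(2^k-1)$. Let $j$ be the last index with $P_j\subseteq[1,q]$.

From index $j$ on, the elements above $q$, shifted down by $q$, obey the rule of the lemma. They start from the empty set and get beyond $R$. By induction, some $P_i$ with $i>j$ has $k$ elements above $q$, and so none in $[1,q]$.

Now intersect $P_i,P_{i-1},\dots,P_{j+1}$ with $[1,q]$. This sequence also obeys the rule, starts from the empty set, and has sets of size at most $k-1$. By induction, $P_{j+1}$ has no element in $(R,q]$.

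But $P_{j+1}\setminus P_j$ has an element $g>q\geq\ell$. The rule then gives an element of $P_j\cap P_{j+1}$ in $[g-\ell,q]\subseteq(R,q]$, a contradiction. ∎

**Proof of Lemma 3.** For a $K_{L-1}$-free block $b$ and $i<L$, let $\rho_i(b)$ be the set of roots of its $\gamma_i$-class. This is a nonempty subset of $\mathrm{key}(b)\setminus K_i$. Put
$$P(b):=\{\,g\in\{1,\dots,L\}:\rho_{g-1}(b)\subseteq K_g\,\}.$$
Each $g\in P(b)$ yields an element of $\mathrm{key}(b)$ in $K_g\setminus K_{g-1}$. Hence $|P(b)|\le r$, and $P(b)=\emptyset$ if $b$ is far. If $b$ is $K_L$-anchored, then $L\in P(b)$.

Let blocks $b,b'$ meet a common violation $M_L$ of $\beta_L$. We show that passing from $P(b)$ to $P(b')$ obeys the rule of Lemma 4.

Choose violations $M_i$ of $\beta_i$ with $M_L\subseteq\dots\subseteq M_0$. Call $i<L$ *bad* if $M_i$ has a $K_i$-anchored tuple. Such a tuple is not in $M_{i+1}$, so at most $\ell$ indices are bad. If $i$ is not bad, then $M_i$ is a violation of $\gamma_i$, and all its blocks have the same set $\rho_i$.

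Suppose $g>\ell$ lies in exactly one of $P(b)$ and $P(b')$. Then $g-1$ is bad. Let $g'$ be least such that $g',\dots,g-1$ are all bad. Then $g'\geq g-\ell\ge1$, and $g'-1$ is not bad.

So all blocks of $M_{g'-1}$ have the same set $\rho_{g'-1}$. One of these blocks is $K_{g'}$-anchored, since $g'$ is bad. The common set is therefore contained in $K_{g'}$. Thus $g'\in P(b)\cap P(b')$, as the rule requires.

If the lemma failed, violations of $\beta_L$ would connect a far block to a $K_L$-anchored block. Lemma 4 would give $L\le\ell(2^r-1)$, whereas $L=\ell2^r$. ∎

**Proof of Proposition 2.** We first describe the functions that the algorithm evaluates. Let $\mathcal A(K)$ be the set of $K$-anchored blocks, and let $\mathcal F\subseteq\mathcal A(K)$.

A combination $h$ of $K$-filters is *derived for $(K,\mathcal F)$* if, on worlds $W$ with no tuple in $\mathcal F$,
$$h(W)=\sum_jc_j\,f(U_j\sqcup W)\tag{6}$$
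for some rationals $c_j$ and some worlds $U_j$ whose $K$-anchored tuples lie in $\mathcal F$. We use three facts.

**(D1)** If $h$ is derived for $(K,\mathcal F)$, so is $h_\gamma$. Moreover, $h_\gamma$ vanishes on worlds avoiding $\mathcal F$ unless $\gamma$ is a $K$-state. Both statements follow from Lemma 1(b), which gives
$$h_\gamma(W)=\sum_{i,j}a_ic_j\,f(V_i\sqcup U_j\sqcup W)=\sum_jc_j\,f_\gamma(U_j\sqcup W).$$
We may therefore *prune* $h$, by deleting all terms whose trace is not a state.

**(D2)** A filter whose trace is a $K$-state is derived for $(K,\mathcal A(K))$. This is (3).

**(D3)** Let $h$ be derived for $(K,\mathcal F)$. Let $\omega$ and $K'$ be as in Lemma 2, with $\omega$ avoiding $\mathcal F$. Applying Lemma 2 to each term gives a combination that is derived for $(K',\mathcal A(K))$. To see this, rename the $U_j$ in (6) to avoid $K'\setminus K$, and replace them by $U_j\cup\omega$.

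*The algorithm.* A call receives a combination $h$ derived for $(K,\mathcal F)$ and a BID database $D$ avoiding $\mathcal F$. It returns $h(D)$. The first call has $h=f$, $K=C_Q$ and $\mathcal F=\emptyset$.

Let $d$ be the largest value of $|\mathrm{key}(b)\setminus K|$ over the blocks of $D$, with $d=0$ if $D$ is empty. If $d=0$, then $D$ has boundedly many blocks, and we enumerate its worlds.

Otherwise put $K_0:=K$ and prune $h$. For $i=0,\dots,L-1$:

1. Branch on the joint outcome $\omega_i$ of the remaining $K_i$-anchored blocks, and remove these blocks from the database.
2. Let $K_{i+1}$ consist of $K_i$ and the elements of $\omega_i$.
3. Apply Lemma 2 to every term, and prune.

By (D1) and (D3), each branch ends with a $K_{L-1}$-free database $D'$ and a combination $h'$ derived for $(K_L,\mathcal A(K_{L-1}))$. The value $h(D)$ is the sum of the values $h'(D')$, weighted by the probabilities of the branches.

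Each term $\beta_L$ of $h'$ descends from terms $\beta_0,\dots,\beta_{L-1}$ that survived pruning. All their traces are states, and so are rooted by BID-safety. Together with Lemma 2, this gives the hypotheses of Lemma 3.

The set $\mathcal C$ of that lemma is the same for all terms with a given trace $\gamma$. Let $D'_\rho$ consist of the blocks of $D'$ in $\mathcal C$ whose class has root set $\rho$. Every violation of such a term either avoids $\mathcal C$ or lies within one class. Since blocks are independent,
$$h'_\gamma(D')=h'_\gamma(D'\setminus\mathcal C)\cdot\prod_\rho\gamma(D'_\rho).\tag{7}$$
We compute each factor recursively, and sum (7) over the states $\gamma$.

- The first factor is a valid call for $(K_L,\mathcal A(K_{L-1}))$, by (D1). Every block of $D'\setminus\mathcal C$ has a key element in $K_L\setminus K_0$. So $d$ decreases.
- For $\gamma(D'_\rho)$, choose $x\in\rho$. Facts (D2) and (D3), with $\omega=\emptyset$, give a valid call for $(K_L\cup\{x\},\mathcal A(K_L))$. Every key of $D'_\rho$ contains $x$. So again $d$ decreases.

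*Running time.* The recursion has depth at most $r$. Each round, and each addition of a root, takes $|K|$ to at most $\varphi(|K|)$. Hence all sets $K$ have size at most $N(Q)$, which justifies our use of BID-safety.

Up to renaming, all operations on filters concern objects of bounded size. Roots are computed as in Appendix A. Membership in $\mathcal C$ is reachability in the finite graph of renaming types of blocks.

A call branches on boundedly many blocks, so it has polynomially many branches. Each branch makes $O(|D|)$ recursive calls. The computation consists of sums and products of polynomial fan-in, nested to bounded depth. Its running time, and the length of all numbers in it, are therefore polynomial. ∎

## D. Proof of Theorem 2

Let $D-\tau$ be $D$ without $\tau$, with the other probabilities unchanged. The instance $W\setminus\{\tau\}$ is distributed as the random world of $D-\tau$. So (1) becomes
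$$\mathit{CE}(D,Q,\tau)=P(Q^\tau,D)-P(Q,D-\tau).\tag{8}$$
Suppose that $Q$ and all $Q^\tau$ are BID-safe. Rename the input so that $\tau$ is one of finitely many representatives. Theorem 1(a) then evaluates (8) in polynomial time.

Conversely, suppose we have an oracle for the score. Let $D_\tau$ be $D$ without the other tuples of the block of $\tau$. Conditioning on this block gives
$$P(Q,D)-P(Q,D-\tau)=p(\tau)\,\mathit{CE}(D_\tau,Q,\tau).$$
Deleting the tuples one at a time, we compute $P(Q,D)$ from $Q[\emptyset]$ with $|D|$ oracle calls.

Equation (8) then yields $P(Q^\tau,D)$ for every $\tau$. If $\tau\notin D$, we first add it with probability $0$. So if $Q$ or some $Q^\tau$ is not BID-safe, Theorem 1(b) shows that computing the score is #P-hard.

Decidability follows by applying Theorem 1(c) to $Q$ and to the finitely many representatives $Q^\tau$. ∎
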